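# Sharp Bounds on the Worst-Case Bias of Continuous Fixed-Rank Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a matrix of rank at most $r$ from linear measurements. The non-convex relaxation of Olsson, Carlsson and Bylow has no shrinking bias, but its uniqueness guarantee requires a singular value gap. We determine the price of asking instead for a solution that depends continuously on all data.

Let the measurement operator have a restricted isometry constant $\delta<1$ of order $2r$. We show that every continuous estimator of rank at most $r$ that recovers noise-free data returns the zero matrix on some non-zero data of which a rank $r$ fit explains at least the fraction $r/(r+1)$. The optimal worst-case ratio $K$ between the residual of a continuous rank $r$ estimator and the best rank $r$ residual satisfies
$$r+1\le K^2\le 1+r\,\frac{1+\delta}{1-\delta}.$$
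Equality holds on the left exactly for Kronecker operators. For every $\delta$ there is an operator with equality on the right.

## 1. Introduction

Problems such as non-rigid structure from motion call for a matrix of prescribed rank that explains a vector $b$ of linear measurements. The ideal estimate attains the residual
$$\rho(b)=\min_{\operatorname{rank}(X)\le r}\|\mathcal AX-b\|. \tag{1}$$
Throughout, $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ has the restricted isometry property (RIP) [2]
$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2\quad\text{for }\operatorname{rank}(X)\le 2r, \tag{2}$$
with $0\le\delta<1$. After rescaling, this covers every operator whose null space contains no non-zero matrix of rank at most $2r$.

A nuclear norm penalty makes the problem convex, but it shrinks the large singular values together with the small ones. To avoid this, Olsson, Carlsson and Bylow [1] minimize
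$$\mathcal R_r(X)+\|\mathcal AX-b\|^2,\qquad \mathcal R_r(X)=\max_Z\sum_{i>r}z_i^2-\|X-Z\|_F^2, \tag{3}$$
where $z_i$ are the singular values of $Z$. Let $X_s$ be a stationary point of rank $r$ and put $Z=X_s+\mathcal A^*(b-\mathcal AX_s)$. They prove that $X_s$ is the only stationary point of rank at most $r$ provided that
$$z_{r+1}<(1-2\delta)z_r. \tag{4}$$
The later guarantees in [4, 5, 6] also place conditions on the data. Sharp counterexamples are known for particular objectives, such as the factored problem [7] and the matrix LASSO [8].

This leaves open whether some better formulation could have a unique solution for all data, of the right rank and with little bias. Under mild conditions a unique minimizer varies continuously with $b$ (see Corollary 2.8). We therefore consider all continuous maps $\Phi$ from $\mathbb R^p$ to the matrices of rank at most $r$. We let $K(\mathcal A)$ be the infimum of the constants $K$ for which such a map satisfies
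$$\|\mathcal A\Phi(b)-b\|\le K\rho(b)\quad\text{for all }b. \tag{5}$$

Sparsity, unbiasedness and continuity are the three goals set out by Fan and Li [9]. Their penalty meets all three, but it does not cap the number of non-zero elements. Topological obstructions to continuous non-linear approximation go back at least to [10]. The closest result we know is by Liu and Barber [11], who show that no continuous thresholding operator onto sparse vectors has the relative concavity that their guarantees require.

For direct measurements, $K\ge\sqrt{r+1}$ follows from a classical degree argument on an $(r+1)\times(r+1)$ block, and we claim little for that special case. Transferring it to $\mathcal A$ through the RIP loses a factor $\sqrt{(1-\delta)/(1+\delta)}$. We show that nothing is lost for any operator, and we find the exact worst-case dependence on $\delta$.

### 1.1 Main Results and Contributions

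Our main result, Theorem 2.7, states that under (2), for all matrix sizes and all $1\le r<\min(m,n)$,
$$r+1\le K(\mathcal A)^2\le1+r\,\frac{1+\delta}{1-\delta}. \tag{6}$$
The lower bound is attained if and only if $\|\mathcal AX\|=\|LXR\|_F$ for some invertible $L$ and $R$. The upper bound is attained by an explicit operator for each $\delta$.

The lower bound comes from a total loss of signal. A continuous estimator that recovers noise-free data must output $0$ for some $b\ne0$ with $\rho(b)^2\le\|b\|^2/(r+1)$. This applies to any continuous formulation with a unique, locally bounded minimizer of rank at most $r$, even one whose weights are tuned to the data. The upper bound is approached by estimators built from $\mathcal R_r$. For $\delta>0$ they return $X_s$ whenever (4) holds.

Section 3 contains two complements. For direct measurements we find the least Lipschitz constant of a rank $r$ estimator that is unbiased when $z_{r+1}\le cz_r$. It equals $\sqrt{r+1}/(1-c)$. We also show that, for large enough matrices and under a RIP of order $2r+1$, the best of any fixed number of continuous estimators still loses a factor of order $\sqrt r$.

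All these statements concern the worst case. They do not say that unfavourable data are frequent.

### 1.2 Notation

Matrices are real and $1\le r<m\le n$. We write $k=r+1$, and $\mathcal M_r$ for the matrices of rank at most $r$. The singular values of $X$ are $x_1\ge\dots\ge x_m$. We put $f(X)=\|\mathcal AX-b\|^2$ and $Q(X,Y)=\langle\mathcal AX,\mathcal AY\rangle$. A form with $Q(X,X)=\|LXR\|_F^2$ for invertible $L,R$ is called *Kronecker*.

An *estimator* is a map $\Phi:\mathbb R^p\to\mathcal M_r$. It is *consistent* if $\Phi(\mathcal AX)=X$ for all $X\in\mathcal M_r$. By (2), every estimator that satisfies (5) is consistent.

We use the following facts from [1, 3]. The function $G=\mathcal R_r+\|\cdot\|_F^2$ is convex, and $\mathcal R_r$ is non-negative and vanishes on $\mathcal M_r$. For $X$ of rank $r$, we have $2Z\in\partial G(X)$ exactly when $X$ is a best rank $r$ approximation of $Z$. This holds for $X_s$ and the matrix $Z$ in (4).

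## 2. Bounds for Continuous Estimators

A *frame* is a pair $U=[u_1\cdots u_k]$, $V=[v_1\cdots v_k]$ of matrices with independent columns in $\mathbb R^m$ and $\mathbb R^n$. It defines the space
$$\mathcal T=\{UTV^T:\ T\text{ upper triangular}\}.$$
Since $k\le2r$, the form $Q$ is an inner product on $\mathcal T$. The reason for using triangular matrices is that $\mathcal M_r\cap\mathcal T$ is just the union of the $k$ hyperplanes $\mathcal H_j=\{T_{jj}=0\}$. We write $\mathcal N$ for their intersection.

### 2.1 Zeros of $\Phi$

We first show that $\Phi$ vanishes somewhere in each region cut out by these hyperplanes. The proof uses the von Neumann–Wigner stratification of symmetric matrices by eigenvalue multiplicity. See [12] for related uses of it.

**Lemma 2.1.** *Let $\Phi$ be continuous and consistent. For every frame there is a $B=UTV^T\in\mathcal T$ with all $T_{jj}>0$ and $\Phi(\mathcal AB)=0$.*

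*Proof.* Let $D$ be the compact set of upper triangular $T$ with non-negative diagonal and $\|T\|_F=1$. The subset $D^\circ$ with positive diagonal is a manifold of dimension $d=k(k+1)/2-1$. Choose invertible $L,R$ such that $LUTV^TR=T\oplus0$, and put
$$Y(T)=L\,\Phi\big(\mathcal A(UTV^T)\big)R.$$
By consistency $Y(T)=T\oplus0\neq0$ on $D\setminus D^\circ$. Suppose that $Y$ has no zero in $D^\circ$ either. Then
$$\Psi_0(T)=T^TT\oplus0,\qquad \Psi_1(T)=\frac{Y(T)^TY(T)}{\|Y(T)\|_F^2}$$
are continuous maps from $D$ to the affine space $\mathcal S$ of symmetric $n\times n$ matrices of trace one. They agree on $D\setminus D^\circ$.

Let $\Sigma\subset\mathcal S$ be the closed set where the largest eigenvalue has multiplicity at least $k$. It is the union of the sets $\Sigma_j$, $k\le j\le n$, where the multiplicity is exactly $j$. Each $\Sigma_j$ is a submanifold of codimension $j(j+1)/2-1$. Thus $\Sigma_k$ has codimension $d$, and the other strata have codimension greater than $d+1$.

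The values of $\Psi_1$ are positive semidefinite and have rank at most $r$, so $\Psi_1$ misses $\Sigma$. By the Cholesky factorization, $T\mapsto T^TT$ is a diffeomorphism from $D^\circ$ onto the positive definite $k\times k$ matrices of trace one. Hence $\Psi_0$ meets $\Sigma$ only once, at $(I_k/k)\oplus0\in\Sigma_k$. The tangent space of $\Sigma_k$ there consists of the traceless matrices whose leading $k\times k$ block is a multiple of $I_k$. The intersection is therefore transversal.

Approximate $\Psi_1$ uniformly by a smooth $\mathcal S$-valued map $\tilde\Psi$. For a small traceless symmetric matrix $C$, put
$$H(T,t)=(1-t)\Psi_0(T)+t\big(\tilde\Psi(T)+C\big),\qquad 0\le t\le1.$$
If the approximation is close enough and $C$ is small enough, then $H$ misses $\Sigma$ both when $t=1$ and when $T\in D\setminus D^\circ$.

For $t>0$ the dependence on $C$ is a submersion, and at $t=0$ transversality already holds. By the transversality theorem [13] we can choose $C$ so that $H$ is transversal to every $\Sigma_j$ on $D^\circ\times[0,1]$. By dimension, $H$ then misses $\Sigma_j$ for $j>k$. It follows that $H^{-1}(\Sigma)$ is a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎

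### 2.2 Distance Estimates in $\mathcal T$

We have no control over where the zero lies within its region, but we can choose the region. Let $\xi_j\in\mathcal T$ be the $Q$-unit normal of $\mathcal H_j$, oriented so that $Q(\xi_j,UTV^T)$ has the sign of $T_{jj}$. For $s\in\{\pm1\}^k$ put $\xi(s)=\sum_js_j\xi_j$.

**Lemma 2.2.** *Let $\Phi$ be continuous and consistent. For every frame and every $s$ there is a $b\ne0$ with*
$$\Phi(b)=0,\qquad k\,\rho(b)\le\|\mathcal A\xi(s)\|\,\|b\|.$$
*In particular $K(\mathcal A)\ge k/\|\mathcal A\xi(s)\|$.*

*Proof.* Apply Lemma 2.1 with $v_j$ replaced by $s_jv_j$. This gives $B=UTV^T\in\mathcal T$ with $s_jT_{jj}>0$ and $\Phi(b)=0$, where $b=\mathcal AB\neq0$. The $Q$-distance from $B$ to $\mathcal H_j$ is $s_jQ(\xi_j,B)$. It is at least $\rho(b)$, because $\mathcal H_j\subset\mathcal M_r$. Summing over $j$ gives
$$k\rho(b)\le Q(\xi(s),B)\le\|\mathcal A\xi(s)\|\,\|b\|.$$
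For this $b$, inequality (5) reads $\|b\|\le K\rho(b)$, and the last claim follows. ∎

**Corollary 2.3.** *For every continuous and consistent $\Phi$ there is a $b\neq0$ with $\Phi(b)=0$ and $\rho(b)^2\le\|b\|^2/(r+1)$.*

*Proof.* The mean of $\|\mathcal A\xi(s)\|^2$ over all $s$ is $k$. Apply Lemma 2.2 with an $s$ for which the value is at most $k$. ∎

To treat equality we need to know when the normals are always orthogonal. In the next lemma $k\ge2$ is arbitrary. Let $Q$ be a symmetric form on matrices with at least $k$ rows and columns, positive on non-zero matrices of rank at most $k$. We say that $Q$ has property $(O_k)$ if, for every frame, the matrices $u_jv_j^T$ become mutually orthogonal after $Q$-orthogonal projection away from $\mathcal N$. Up to scaling, these projections are the basis dual to $\xi_1,\dots,\xi_k$. So $(O_k)$ says exactly that the $\xi_j$ are orthogonal for every frame.

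**Lemma 2.4.** *A form with property $(O_k)$ is Kronecker.*

*Proof.* Let $k=2$. With $u=u_1$, $u'=u_2$, $v=v_2$ and $v'=v_1$, the property reads
$$Q(uv'^T,u'v^T)\,Q(uv^T,uv^T)=Q(uv'^T,uv^T)\,Q(uv^T,u'v^T). \tag{7}$$
This identity is trivial when $u,u'$ or $v,v'$ are dependent, and every Kronecker form satisfies it.

Conversely, assume (7) and define matrices $\Gamma(u,u')$ by $v'^T\Gamma(u,u')v=Q(uv'^T,u'v^T)$. For $u\ne0$ the matrix $\Gamma(u,u)$ is positive definite. By (7), every $v\ne0$ is an eigenvector of $\Gamma(u,u)^{-1}\Gamma(u,u')$. Hence $\Gamma(u,u')$ is a multiple of $\Gamma(u,u)$.

Fix $u_0\ne0$ and put $\Gamma_0=\Gamma(u_0,u_0)$. For $u$ near $u_0$, the matrix $\Gamma(u,u_0)=\Gamma(u_0,u)^T$ is a non-zero multiple of both $\Gamma_0$ and $\Gamma(u,u)$. So $\Gamma(u,u')$ is a multiple of $\Gamma_0$ for such $u$, and by linearity for all $u$. Thus $\Gamma(u,u')=(u^TAu')\Gamma_0$ with $A$ positive definite, and $Q(X,X)=\|A^{1/2}X\Gamma_0^{1/2}\|_F^2$.

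Now let $k\ge3$ and use induction. Restrict $Q$ to the matrices with columns in a fixed $(k-1)$-dimensional space and rows in a fixed $k$-dimensional space. In coordinates this gives a positive definite form $Q'$ on $(k-1)\times k$ matrices.

For $0\neq v\in\mathbb R^k$, consider the quotient form $\min_wQ'(X+wv^T,X+wv^T)$. It has property $(O_{k-1})$. Indeed, extend any frame of the quotient by $v_k=v$ and some $u_k$. Then $\mathcal N$ is spanned by the matrices $wv^T$ and the $u_iv_j^T$ with $i<j<k$. The quotient form is therefore Kronecker.

The inverse of the quotient form is the restriction of $(Q')^{-1}$ to $\{Y:Yv=0\}$, and inverses of Kronecker forms are Kronecker. Since $k\ge3$, any two vectors in $\mathbb R^k$ are orthogonal to some $v\ne0$. Hence $(Q')^{-1}$ satisfies (7), so it is Kronecker, and so is $Q'$. The two subspaces were arbitrary and have dimension at least two. Therefore $Q$ satisfies (7). ∎

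### 2.3 Rounding Estimates for $\mathcal R_r$

For the upper bound we first compute a matrix that varies continuously and is nearly of low rank, and then round it. Let $S_q(X)$ be obtained by replacing each $x_i$ with $\max(x_i-x_q,0)$. This map is continuous and its values have rank less than $q$. The regularizer controls the cost of the rounding. The polytope step in the proof is a simple case of the technique of [14].

**Lemma 2.5.** *If $r<q\le\min(2r,m)$, then for every $X$,*
$$\|\mathcal A(X-S_q(X))\|^2\le(1+\delta)\frac{r}{q-r}\,\mathcal R_r(X).$$

*Proof.* The matrix $E=X-S_q(X)$ has singular values $e_i=\min(x_i,x_q)$. Put $\nu=\sum_ie_i$. Since $\nu\ge qx_q$, the vector $e$ lies in the polytope
$$\Big\{e:\ 0\le e_i\le\nu/q,\ \textstyle\sum_ie_i=\nu\Big\}.$$
Each vertex has $q$ entries equal to $\nu/q$ and the others equal to zero. So $E$ is a convex combination of matrices of rank at most $q$ with squared Frobenius norm $\nu^2/q$. By (2) and convexity,
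$$\|\mathcal AE\|^2\le(1+\delta)\nu^2/q.$$

In the definition of $\mathcal R_r$, take $Z$ with the singular vectors of $X$ and $z_i=x_i-e_i+\nu/r$. These values are non-increasing and at least $\nu/r$. Hence
$$\mathcal R_r(X)\ge(m-r)\frac{\nu^2}{r^2}-\sum_{i=1}^m\Big(e_i-\frac\nu r\Big)^2=\frac{\nu^2}r-\sum_ie_i^2\ge\frac{\nu^2}{r}-\frac{\nu^2}{q}.$$
The two estimates together give the claim. ∎

Fix $0<\gamma<1-\delta$ and let $\epsilon=1-\delta-\gamma$. Define
$$h(X)=\inf\sum_i\theta_i\big(f(X_i)-\epsilon\|X_i-X\|_F^2\big), \tag{8}$$
where the infimum is over all finite convex combinations $X=\sum_i\theta_iX_i$ with $X_i\in\mathcal M_r$.

**Lemma 2.6.** *The function $h$ has a unique minimizer $\hat X(b)$, which is continuous in $b$ and satisfies*
$$f(\hat X)+\gamma\mathcal R_r(\hat X)\le\rho(b)^2. \tag{9}$$
*If $X_s$ is a rank $r$ stationary point of (3) with $z_{r+1}\le\gamma z_r$, then $\hat X(b)=X_s$.*

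*Proof.* For a combination as in (8), put
$$\omega=\sum_i\theta_i\|X_i-X\|_F^2=\sum_i\theta_i\|X_i\|_F^2-\|X\|_F^2.$$
The second expression shows that
$$h(X)=g(X)+\epsilon\|X\|_F^2-2\langle\mathcal AX,b\rangle+\|b\|^2,$$
where $g$ is the convex hull of the non-negative function $\|\mathcal AX\|^2-\epsilon\|X\|_F^2$ on $\mathcal M_r$. The function $g$ is finite, convex and independent of $b$. Thus $\hat X(b)$ is a proximal point of $g$ at $\mathcal A^*b/\epsilon$. It is unique and continuous in $b$.

The differences $X_i-X_j$ have rank at most $2r$, so
$$\sum_i\theta_if(X_i)=f(X)+\frac12\sum_{i,j}\theta_i\theta_j\|\mathcal A(X_i-X_j)\|^2\ge f(X)+(1-\delta)\omega.$$
Since $G$ is convex and $G(X_i)=\|X_i\|_F^2$, we have $\omega\ge\mathcal R_r(X)$. Hence $h\ge f+\gamma\mathcal R_r$ everywhere. Also $h\le f$ on $\mathcal M_r$, and (9) follows.

For the last claim let $W=Z-X_s=\mathcal A^*(b-\mathcal AX_s)$. The gap assumption makes $X_s$ a best rank $r$ approximation of $X_s+W/\gamma$. So $2\langle W,Y-X_s\rangle\le\gamma\|Y-X_s\|_F^2$ for all $Y\in\mathcal M_r$. As in [1, 6], this gives
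$$f(Y)-f(X_s)=\|\mathcal A(Y-X_s)\|^2-2\langle W,Y-X_s\rangle\ge\epsilon\|Y-X_s\|_F^2.$$
Inserting this in (8) yields $h(X)\ge f(X_s)+\epsilon\|X-X_s\|_F^2$. Since $h(X_s)\le f(X_s)$, the minimizer is $X_s$. ∎

### 2.4 The Optimal Bias Factor

We can now put the estimates together.

**Theorem 2.7.** *Assume (2) with $0\le\delta<1$, and let $1\le r<m\le n$.*

1. *$K(\mathcal A)^2\ge r+1$, with equality if and only if $Q$ is Kronecker.*
2. *For $0<\gamma<1-\delta$, the estimator $\Phi_\gamma(b)=S_{r+1}(\hat X(b))$ is continuous and satisfies (5) with $K^2=1+r(1+\delta)/\gamma$. It returns $X_s$ whenever $X_s$ is a rank $r$ stationary point of (3) with $z_{r+1}\le\gamma z_r$. In particular the upper bound in (6) holds.*
3. *For all $\delta,r,m,n$ as above, there is an operator that satisfies (2) for matrices of every rank and attains the upper bound in (6).*

*Proof.* We begin with part 2. The triangle inequality, Lemma 2.5 with $q=r+1$, Cauchy–Schwarz and (9) give
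$$\|\mathcal A\Phi_\gamma(b)-b\|\le\sqrt{f(\hat X)}+\sqrt{\frac{r(1+\delta)}{\gamma}}\sqrt{\gamma\mathcal R_r(\hat X)}\le\sqrt{1+\frac{r(1+\delta)}\gamma}\;\rho(b).$$
The statement about $X_s$ follows from Lemma 2.6, because $S_{r+1}$ fixes $\mathcal M_r$. Letting $\gamma\uparrow1-\delta$ gives the upper bound in (6).

The inequality in part 1 follows from Corollary 2.3. Suppose that equality holds. By Lemma 2.2, $\|\mathcal A\xi(s)\|^2\ge k$ for every frame and every $s$. The mean over $s$ is $k$, so all these values equal $k$. Multiplying by $s_is_j$ and averaging gives $Q(\xi_i,\xi_j)=0$ for $i\ne j$. By Lemma 2.4, $Q$ is Kronecker. Conversely, if $Q$ is Kronecker, the substitution $X'=LXR$ preserves rank and turns $\mathcal A$ into an isometry. Part 2 with $\delta=0$ then gives equality.

For part 3, choose $\mathcal A$ with
$$\|\mathcal AX\|^2=(1-\delta)\|X\|_F^2+\frac{2\delta}{k}\,(X_{11}+\dots+X_{kk})^2.$$
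It satisfies (2) for all $X$. Use the frame of the first $k$ coordinate vectors. The diagonal matrices in $\mathcal T$ are $Q$-orthogonal to $\mathcal N$, and on them $Q$ has the matrix $M=(1-\delta)I+\frac{2\delta}k\mathbf 1\mathbf 1^T$. All diagonal entries of $M^{-1}$ equal
$$a=\frac1k\Big(\frac r{1-\delta}+\frac1{1+\delta}\Big).$$
The normal $\xi_j$ is the diagonal matrix whose diagonal is the $j$th column of $M^{-1}/\sqrt a$. Therefore
$$\|\mathcal A\xi(\mathbf 1)\|^2=\frac{\mathbf 1^TM^{-1}\mathbf 1}{a}=\frac{k}{(1+\delta)a}.$$
Lemma 2.2 now gives $K(\mathcal A)^2\ge k(1+\delta)a=1+r(1+\delta)/(1-\delta)$. ∎

If $\delta>0$, every admissible $\gamma\ge1-2\delta$ makes $\Phi_\gamma$ agree with [1] on all instances certified by (4). The next statement shows what happens to a formulation that is unique on all instances.

**Corollary 2.8.** *Assume (2). Let $E(X,b)$ be a jointly continuous objective whose minimizers stay bounded when $b$ does. Suppose that for every $b$ it has exactly one global minimizer, that this minimizer has rank at most $r$, and that it equals $X_0$ when $b=\mathcal AX_0$ with $X_0\in\mathcal M_r$. Then the minimizer is $0$ for some $b\ne0$ with $\rho(b)^2\le\|b\|^2/(r+1)$.*

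*Proof.* If $b_j\to b$, every accumulation point of the corresponding minimizers minimizes $E(\cdot,b)$. So the minimizer is continuous in $b$, and Corollary 2.3 applies. ∎

**Remark.** The growth with $r$ is caused by the exact rank constraint. If $2r\le m$, then Lemma 2.5 with $q=2r$ shows that $S_{2r}(\hat X(b))$, which has rank below $2r$, satisfies (5) with $K^2=1+(1+\delta)/\gamma$.

## 3. Implementation and Examples

We do not claim that (8) can be minimized efficiently for every operator. Suppose, however, that the lower bound in (2) holds for all ranks. Then $h$ can be replaced by
$$\gamma\mathcal R_r(X)+\|\mathcal AX-b\|^2=\gamma G(X)+\big(f(X)-\gamma\|X\|_F^2\big).$$
This function is strongly convex, and its minimizer is continuous in $b$ and satisfies (9). The minimizer equals $X_s$ when $z_{r+1}\le\gamma z_r$, because then $2(X_s+W/\gamma)\in\partial G(X_s)$. So part 2 of Theorem 2.7 is realized by solving (3) with the weight $\gamma$ on the regularizer and computing one more SVD.

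The synthetic experiment with square operators in [1] is of this type, with $r=5$ and $\delta=0.2$. There (6) gives $2.44<K(\mathcal A)<2.92$.

### 3.1 Direct Measurements

Let $\mathcal A$ be the identity, so that the data is the matrix $Z$ itself. We ask how stable an estimator can be if it is unbiased under a gap condition. For $0\le c<1$, let $F_c(Z)$ have the singular vectors of $Z$ and the singular values
$$x_i=\min\Big(z_i,\ \frac{\max(z_i-z_{r+1},0)}{1-c}\Big).$$
This is firm thresholding [15] with thresholds chosen from the data.

**Theorem 3.1.** *Let $\mathcal A$ be the identity and $0\le c<1$. An estimator that returns the best rank $r$ approximation of $Z$ whenever $z_{r+1}\le cz_r$ has Lipschitz constant at least $\sqrt{r+1}/(1-c)$ in the Frobenius norm. The estimator $F_c$ attains this constant, and it satisfies (5) with $K=\sqrt{r+1}$.*

*Proof.* We may assume that $\Phi$ is continuous. It is consistent, so Lemma 2.1 gives a $Z$ of rank $k$ with $\Phi(Z)=0$. Let $\eta=(1-c)z_k/(r+c)$. Form $Z'$ by adding $\eta$ to $z_1,\dots,z_r$ and subtracting $r\eta$ from $z_k$. Then $z_k'=c(z_k+\eta)\le cz_r'$, and therefore
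$$\|\Phi(Z')-\Phi(Z)\|_F\ge\sqrt r\,(z_k+\eta)=\frac{\sqrt r\,(r+1)\eta}{1-c}.$$
Since $\|Z'-Z\|_F=\eta\sqrt{r(r+1)}$, the lower bound follows.

For $F_c$ we have $x_i=0$ for $i>r$ and $0\le z_i-x_i\le z_{r+1}$ for all $i$. This gives (5) with $K^2=r+1$. If $z_{r+1}\le cz_r$, then $x_i=z_i$ for $i\le r$.

Put $\Lambda=\sqrt{r+1}/(1-c)$. Extended to unordered non-negative vectors, the map $z\mapsto x$ is continuous and piecewise linear. On each piece its Jacobian has at most $r$ non-zero rows. These have the form $e_i^T$ or $(e_i-e_j)^T/(1-c)$, where $e_i$ are coordinate vectors and $j$ is the index of the $k$th largest entry. Such a matrix has norm at most $\Lambda$, so the vector map is $\Lambda$-Lipschitz.

We pass to matrices as in [1, 16]. For $Z=\sum z_iu_iv_i^T$ and $Z'=\sum z_j'u_j'v_j'^T$,
$$\Lambda^2\|Z-Z'\|_F^2-\|F_c(Z)-F_c(Z')\|_F^2=C-2\sum_{i,j}(\Lambda^2z_iz_j'-x_ix_j')D_{ij}.$$
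Here $C$ depends only on the singular values, and $D_{ij}=\langle u_i,u_j'\rangle\langle v_i,v_j'\rangle$. The matrix $(|D_{ij}|)$ is doubly substochastic and the coefficients are non-negative. The right hand side is therefore at least its value at some permutation matrix. That value is non-negative by the vector case. ∎

The map $F_0$ minimizes $\mu\|X\|_*+\|X-Z\|_F^2$ for $\mu=2z_{r+1}$, the smallest weight that gives rank at most $r$. This is the nuclear norm baseline used in [1]. For direct measurements, no continuous estimator has a smaller worst-case factor than that baseline. The maps $F_c$ keep this factor and remove the bias whenever there is a gap.

### 3.2 Several Candidates

One may try to escape the lower bound by running several continuous estimators and keeping the best result. For large matrices this gains little.

We use the Borsuk–Ulam theorem for $p$-groups [17], in the form applied to Stiefel manifolds in [18]. Let $\mathcal G$ be a finite $2$-group and $\mathcal V$ a finite-dimensional real representation with no non-zero fixed vector. Then there is an integer $\ell$ such that every equivariant continuous map from an $\ell$-connected free $\mathcal G$-space to $\mathcal V$ has a zero.

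**Theorem 3.2.** *For all $r$ and $N$ there is an $m_0$ with the following property. Let $m_0\le m\le n$, and assume that (2) holds for ranks up to $2r+1$. If continuous estimators $\Phi_1,\dots,\Phi_N$ satisfy*
$$\min_i\|\mathcal A\Phi_i(b)-b\|\le K\rho(b)\quad\text{for all }b,$$
*then $K^2\ge d\,(1-\delta)/(1+\delta)$, where $d>(r+1)/2$ is the largest power of two not exceeding $r+1$.*

*Proof.* Let $l=k-d$. Let $\mathcal G$ be generated by the $d\times d$ diagonal sign matrices and the cyclic shift. It is a $2$-group, and the only symmetric matrices that commute with it are the multiples of $I_d$. It acts freely by right multiplication on the $(m-l)\times d$ matrices $U$ with orthonormal columns. These form an $(m-k-1)$-connected manifold.

Fix $t>\sqrt d$ and let $B=tI_l\oplus UU^T$, padded with zero columns. Compress the first $m$ columns of $Y_i=\Phi_i(\mathcal AB)$ on both sides by $I_l\oplus U$. The result is a singular $k\times k$ matrix
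$$\begin{bmatrix}P_i&P_i'\\P_i''&C_i\end{bmatrix},\qquad C_i\in\mathbb R^{d\times d}.$$
The same compression of $B$ is $tI_l\oplus I_d$.

The action of $\mathcal G$ leaves $B$ unchanged and conjugates each $C_i$. The traceless parts of $C_1^TC_1,\dots,C_N^TC_N$ thus define an equivariant map into a representation with no non-zero fixed vector. This representation depends only on $d$ and $N$. For $m\ge m_0(r,N)$ the map has a zero. At that zero, all singular values of $C_i$ equal some number $\tau_i$.

Suppose that $\|Y_i-B\|_F^2\le d$. If $l=0$ then $C_i$ is singular and $\tau_i=0$. Otherwise $P_i$ is invertible with $\|P_i^{-1}\|\le1/(t-\sqrt d)$, and the Schur complement $C_i-P_i''P_i^{-1}P_i'$ is singular. Hence $\tau_i\le d/(t-\sqrt d)$. Since $\|Y_i-B\|_F\ge\|C_i-I_d\|_F\ge\sqrt d\,(1-\tau_i)$, we obtain in all cases
$$\|Y_i-B\|_F\ge\sqrt d\,\Big(1-\frac d{t-\sqrt d}\Big),\qquad i=1,\dots,N.$$
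The matrices $Y_i-B$ have rank at most $2r+1$, so the RIP applies to them. Deleting one unit singular value of $B$ shows that $\rho(\mathcal AB)^2\le1+\delta$. Letting $t\to\infty$ completes the proof. ∎

## 4. Conclusions

We have determined how far an unbiased relaxation of the fixed-rank problem can be pushed towards uniqueness for all data. Under a RIP of order $2r$, a continuous estimator of rank at most $r$ loses a factor of at least $\sqrt{r+1}$ on some data, whatever the operator and whatever the regularizer. The worst case over operators is exactly $\sqrt{1+r(1+\delta)/(1-\delta)}$. For $\delta>0$ this value can be approached without changing the solution of [1] on any instance covered by its gap condition. We do not know whether the upper bound can be approached efficiently when $\mathcal A$ has a null space.
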